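# Limit Laws for Approval Envy under Random Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An envy is $K$-approved when $K$ agents, the envious one included, prefer the envied share to hers. Let $K^*$ be the least $K$ such that some allocation has no $K$-approved envy. Experiments with $n$ agents have suggested that $K^*/n$ settles near $0.6$ under uniform utilities, and that it grows when preferences become correlated. We compute the limit of $K^*/n$ for additive utilities made of an evenly distributed common quality, of weight $w$, plus an independent noise with density bounded above and below on $[0,1]$. The number of objects per agent tends to a non-integer $\rho>1$. Our formulas cover every $w$ if $\rho<2$, every $w$ below an explicit critical weight if $\rho>2$, and every non-critical $w$ if $\rho>4$.

Without correlation, every allocation has, with high probability, an envy approved by a strict majority. For $\rho>2$, correlation *lowers* the limit throughout the subcritical range. With symmetric noise, in the upper half of this range, envy is unavoidable but can be confined to claims that a majority rejects. For house allocation with independent uniform rankings, we show that $K^*=n/2+\sqrt{n/6}\,\big(\sqrt{\ln n}+(1+o(1))\sqrt{\ln\ln n}\big)$ with high probability.

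## 1 INTRODUCTION

Indivisible objects often cannot be divided without envy. Building on the unanimous envy of Van Parijs [9], Shams, Beynier, Bouveret and Maudet [7] proposed to weigh each envy by the number of agents who agree with it, and to minimize the largest weight. This defines a threshold $K^*$ for each instance. They single out the instances in which every envy can be kept from the support of a majority.

No useful bound on $K^*$ holds in the worst case, since one precious object creates unanimous envy. The interest of the notion therefore depends on typical instances. The evidence in [7] is mainly experimental. The ratio $K^*/n$ appears to approach $0.6$ under uniform utilities, the majority threshold is often met with few agents, and similar preferences appear to make matters worse. The authors nevertheless suspect that correlation can sometimes help, and they leave its exact effect open.

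We study these questions for many agents and a proportional number $m$ of objects. Correlation comes from a common quality attached to each object.

- With independent uniform utilities, $K^*/n$ tends to $5/6$, $31/40$, $233/315,\dots$ when $m/n$ tends to a point of $(1,2)$, $(2,3)$, $(3,4),\dots$ The majority threshold is out of reach. Moreover, any allocation with balanced share sizes is asymptotically optimal.
- With more than two objects per agent, the limit decreases strictly with the weight of the common quality, up to a critical weight $w_c$. For symmetric noise it crosses $1/2$ at $w_c/2$. Between $w_c/2$ and $w_c$, no allocation is envy-free, yet some allocation has all its envies rejected by a majority. With fewer than two objects per agent, correlation never lowers the limit.
- In house allocation with uniform rankings the limit is $1/2$. It is approached slowly and from above, so the majority threshold is again out of reach.

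Random instances have been studied extensively for plain envy-freeness, starting with Dickerson et al. [2]. For independent utilities with density bounded above and below, Manurangsi and Suksompong [5, 6] show that envy-free allocations are likely to exist when $m\geq 2n$ is a multiple of $n$, or when $m$ exceeds a constant times $n\log n/\log\log n$. They are unlikely to exist below a smaller constant times this value, unless $m$ is nearly a multiple of $n$. Bai et al. [1] consider randomly perturbed utilities, and Wu [11] measures the failure of envy-freeness by the subsidy needed to repair it. For approval envy, [7] bounds the probability of unanimous envy in house allocation. To our knowledge, no positive limit of $K^*/n$ had been determined.

We borrow two ideas from [5]. The first is the counting argument that forces envy towards larger shares. The second is to match agents to objects they value highly after deleting the edges that could create envy, using the resilience of random matchings [8]. Splitting a distribution into tuples of constant sum is known as complete mixability [10]. The dependence between pairwise majorities that drives our house allocation result goes back to Guilbaud [4].

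**Outline of the paper.** Section 2 sets up the model and Section 3 collects the probabilistic tools. Section 4 proves the main result, for more than two objects per agent. Section 5 treats fewer than two objects per agent, and Section 6 gives the finer result for house allocation.

## 2 MODEL AND DEFINITIONS

There are agents $a_1,\dots,a_n$ and objects $o_1,\dots,o_m$. Agent $a_i$ gives utility $u(i,j)\geq0$ to $o_j$, and utility $u_i(A)=\sum_{o_j\in A}u(i,j)$ to a bundle $A$. An allocation $\pi$ partitions all the objects into shares $\pi_1,\dots,\pi_n$. Agent $a_i$ *envies* $a_j$ if $u_i(\pi_i)<u_i(\pi_j)$. For disjoint bundles $A$ and $A'$, let $\#_\prec(A,A')$ be the number of agents who strictly prefer $A'$ to $A$.

**Definition 1 (Approval envy [7]).** Agent $a_i$ *$K$-approval envies* $a_j$ if she envies $a_j$ and $\#_\prec(\pi_i,\pi_j)\geq K$. The *level* of $\pi$ is the least $K\geq1$ for which this never happens:
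$$K(\pi)=1+\max\{\#_\prec(\pi_i,\pi_j): a_i\text{ envies }a_j\},\qquad \max\emptyset=0 .$$
We write $K^*=\min_\pi K(\pi)$.

An envy-free allocation exists if and only if $K^*=1$. The value $K^*=n+1$ means that unanimous envy is unavoidable. As in [7], an allocation is *strict majority approval envy-free* (SM-app-EF) if $K(\pi)\leq\lceil n/2\rceil$.

**Definition 2 (Common quality model).** Fix a weight $w\geq0$ and a probability density on $[0,1]$ with values in $[\alpha,\beta]$, where $\alpha>0$. The utilities are
$$u(i,j)=w\,v_j+\xi_{ij}.$$
The *noises* $\xi_{ij}$ are independent and have this density. The *qualities* $v_j\in[0,1]$ are given numbers such that
$$|v_j-j/m|\leq\eta,\qquad \eta=n^{-1/2}(\ln n)^{1/4}.$$

The weight $w=0$ gives independent utilities. The condition on qualities holds for $v_j=j/m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it also holds with probability tending to $1$ for sorted independent uniform qualities. Our results therefore apply to both cases.

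Throughout, $n\to\infty$ and $m/n\to\rho\in[1,\infty)$, with $w$ and the density fixed. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. It holds *with very high probability* (w.v.h.p.) if it fails with probability $n^{-\omega(1)}$. Polynomially many events of the second kind can be imposed together.

Let $S_k$ and $S'_{k'}$ be independent sums of $k$ and $k'$ noises, and put
$$P_{k,k'}(z)=\Pr[S'_{k'}-S_k>z].$$
This quantity is nonincreasing in $k$ and $z$, and nondecreasing in $k'$. It is continuous in $z$ when $k+k'>0$.

The *quality* of a bundle $A$ is $v(A)=\sum_{o_j\in A}v_j$. Its *ceiling* is $c(A)=w\,v(A)+|A|$. No agent values a bundle above its ceiling.

## 3 SOME PROPERTIES OF RANDOM INSTANCES

We first show that the vote on two small bundles is predictable, however they are chosen.

**Lemma 1.** *Fix $L$. W.h.p., all disjoint bundles $A,A'$ of at most $L$ objects satisfy*
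$$\big|\#_\prec(A,A')-nP_{|A|,|A'|}\big(w\,v(A)-w\,v(A')\big)\big|\leq n^{2/3}.$$

*Proof.* The count is binomial with the indicated mean. Apply Hoeffding's inequality to each of the at most $(m+1)^{2L}$ pairs. ∎

**Lemma 2.** *Let $\rho$ be a non-integer and let $\gamma>0$. There is an $L$ such that, w.h.p., every allocation with a share of more than $L$ objects has level at least $(1-\gamma)n$.*

*Proof.* Let $r=\lceil\rho\rceil$. We may assume $\gamma<(r-\rho)/r$. Choose $L$ with $\Pr[S_L\leq r(w+1)]<\gamma/2$. By Hoeffding's inequality, w.h.p. every set of $L$ objects is worth more than $r(w+1)$ to all but at most $\gamma n$ agents.

In any allocation, at least $(rn-m)/r>\gamma n$ agents hold fewer than $r$ objects. Nobody values their shares above $r(w+1)$. One of them therefore envies the share of more than $L$ objects, and at least $(1-\gamma)n$ agents approve. ∎

Next, a gap in ceilings between two large groups forces envy.

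**Lemma 3.** *Fix $L$ and $\gamma\in(0,1)$. W.h.p. the following holds for every allocation $\pi$ and all sets $X,Y$ of at least $\gamma n$ agents. If the shares in $Y$ have at most $L$ objects, and $c(\pi_j)\geq c(\pi_i)+\gamma$ for all $a_i\in X$ and $a_j\in Y$, then some agent of $X$ envies some agent of $Y$.*

*Proof.* Let $h=\lceil\gamma n\rceil$. A given agent values a given bundle $A$ of at most $L$ objects above $c(A)-\gamma$ with probability at least $q=(\alpha\gamma/L)^L$. For $h$ agents and $h$ disjoint bundles, these $h^2$ events are independent. The probability that they all fail for some choice of agents and bundles is at most
$$2^n(m+1)^{Lh}(1-q)^{h^2}=o(1).$$
So w.h.p. there are always $a_i\in X$ and $a_j\in Y$ with $u_i(\pi_j)>c(\pi_j)-\gamma\geq c(\pi_i)\geq u_i(\pi_i)$. ∎

Our constructions use two facts on random graphs. The first is a version of the resilience property of [8].

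**Lemma 4.** *Consider a bipartite graph with $b\leq n$ vertices on each side, whose edges appear independently with probability $p$, where $d=pb\geq\ln^2n$. W.v.h.p., all degrees lie in $[0.99d,1.01d]$, and every subgraph with sides of equal size and minimum degree at least $0.9d$ has a perfect matching.*

*Proof.* The degree bounds follow from Chernoff's inequality. For $x\leq\lceil b/2\rceil$, two sets of $x$ vertices on opposite sides span at most $0.6xd$ edges in expectation. They span $0.9xd$ edges or more with probability $e^{-\Omega(xd)}$. There are at most $n^{2x}$ such pairs of sets, so w.v.h.p. this happens for none.

Suppose that a subgraph as in the statement has no perfect matching. By Hall's theorem, one of its sides contains a set of $x\leq\lceil b/2\rceil$ vertices with fewer than $x$ neighbours. This set and its neighbours span at least $0.9xd$ edges, a contradiction. ∎

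**Lemma 5.** *(i) A binomial variable of mean at most $1$ is w.v.h.p. at most $\ln n$.*

*(ii) Let $H$ be a graph with at most $n$ vertices, $e$ edges and maximum degree $D$. Select each vertex independently with probability $p$, where $p^2e\leq1$ and $pD\leq1$. W.v.h.p., at most $4\ln^2n$ selected vertices have a selected neighbour.*

*Proof.* Let $h=\lceil\ln n\rceil$, so that $1/h!=n^{-\omega(1)}$. In (i), the variable reaches $h$ with probability at most $1/h!$.

In (ii), the selected vertices induce a matching of $h$ edges with probability at most $1/h!$, and a star of $h$ edges with probability at most $n/h!$. A graph containing neither has at most $2(h-1)^2$ edges. ∎

## 4 MORE THAN TWO OBJECTS PER AGENT

In this section $\rho>2$ is not an integer. We set
$$r=\lceil\rho\rceil,\qquad \Delta=\frac12\Big(\frac{r(r-1)}{\rho}-1\Big),\qquad w_c=\frac1\Delta .$$
Some agents must receive fewer objects than others. We shall see that $\Delta$ is the largest advantage in quality that they can be given, on average, in return.

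**Theorem 1.** *Consider the common quality model with a non-integer $\rho>2$.*

1. *If $0\leq w<w_c$, then $K^*/n\to P_{r-1,r}(w\Delta)$ in probability.*
2. *If $w>w_c$ and $\rho>4$, then $K^*=1$ w.h.p.*

The first part is the main statement. The second shows that its range of weights cannot be enlarged beyond $w_c$ when $\rho>4$.

**Example 1.** Take uniform noise and $\rho=5/2$. Then $\Delta=0.7$ and $w_c=10/7$. The limit is the probability that five uniform variables sum to more than $2+0.7w$.

| $w$ | $0$ | $1/2$ | $5/7$ | $1$ | $\uparrow 10/7$ |
|---|---|---|---|---|---|
| $\lim K^*/n$ | $0.775$ | $0.589$ | $0.5$ | $0.382$ | $0.225$ |

We prove the theorem in three propositions.

### 4.1 Lower bound

**Proposition 1.** *If $w<w_c$, then $K^*\geq(P_{r-1,r}(w\Delta)-o(1))\,n$ w.h.p.*

*Proof.* Fix $\gamma>0$ with $w(\Delta+3\gamma)<1$. By Lemma 2, we need only consider allocations whose shares have at most $L$ objects, for a constant $L$.

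Call a share *small* if it has at most $r-1$ objects, and *large* otherwise. There are at least $(rn-m)/r$ small shares and at least $(m-(r-1)n)/L$ large ones. Both numbers are linear in $n$.

Let $k_1\leq r-1$ and $k_2\geq r$ be the mean sizes of the small and large shares. Let $\theta$ be the fraction of objects lying in large shares. There are $(m-k_1n)/(k_2-k_1)$ large shares, so
$$(k_2-k_1)\,\theta=k_2\,(1-k_1n/m).$$
The objects in large shares have mean quality at least $\theta/2-o(1)$. The other objects have mean quality at most $(1+\theta)/2+o(1)$. Hence the mean qualities $V_1$ of the small shares and $V_2$ of the large shares satisfy
$$V_1-V_2\leq\frac{k_1(1+\theta)-k_2\theta}{2}+o(1)=\frac{k_1-k_2(1-k_1n/m)}{2}+o(1).$$
The last fraction increases with $k_1$. It decreases with $k_2$, because $k_1<m/n$. Substituting $k_1=r-1$ and $k_2=r$ gives $V_1-V_2\leq\Delta+o(1)$.

Let $X$ be the set of agents with a small share of quality at most $V_1+\gamma$. Let $Y$ be the set of agents with a large share of quality at least $V_2-\gamma$. Qualities of shares lie in $[0,L]$. By Markov's inequality, $X$ and $Y$ contain at least a fraction $\gamma/(L+\gamma)$ of their respective groups.

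Every ceiling in $Y$ exceeds every ceiling in $X$ by at least $1-w(\Delta+3\gamma)>0$. Lemma 3, applied with a small enough constant, gives an envy from $X$ to $Y$. By Lemma 1 and the monotonicity of $P$, it is approved by at least
$$nP_{r-1,r}\big(w(\Delta+3\gamma)\big)-n^{2/3}$$
agents. All these bounds are uniform over allocations, and $\gamma$ is arbitrarily small. ∎

### 4.2 Removing envy between comparable shares

An envy between two shares of equal size and nearly equal quality is approved by about half of the agents. To reach a limit below $1/2$, we must remove every such envy.

Given $0<\delta<\delta'$, say that $a_i$ *likes* $o_j$ if $\xi_{ij}\geq1-\delta$, and *notices* $o_j$ if $\xi_{ij}\geq1-\delta'$.

**Definition 3 (Block).** A *block* consists of $k$ disjoint sets of objects of the same size, called *cells*. A *transversal* contains one object from each cell. To *serve* the block is to split it into transversals and give them to distinct agents, in such a way that:

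- each owner likes all the objects of her transversal;
- none of the other $n-1$ agents notices all the objects of that transversal.

**Observation 1.** *Consider shares of at most $r$ objects that come from served blocks with the same $\delta$ and $\delta'$. If their ceilings differ by at most $\delta'-r\delta$, there is no envy among their owners.*

Indeed, each owner values her share within $r\delta$ of its ceiling. She values each of the other shares more than $\delta'$ below its ceiling.

**Lemma 6.** *Fix $k\geq3$ and $\tau\in[0.3,0.45]$ with $(k-1)\tau\geq0.9$. Let $\delta=n^{-\tau}$, $\delta'=\delta\ln n$ and $b=\lceil n^{\tau+0.1}\rceil$. Take a block with $k$ cells of size between $b$ and $2b$, and a set of agents of the same size as a cell. W.v.h.p. the block can be served to these agents.*

*Proof.* The graph of likes between these agents and a cell has expected degree at least $\alpha n^{0.1}$. By Lemma 4, we can match each of the first $k-1$ cells to the agents.

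Define a graph $H$ on all $n$ agents. Join each prospective owner to every other agent who notices all her first $k-1$ objects. By Chernoff's inequality, w.v.h.p.:

- any $k-1$ objects from the first $k-1$ cells are jointly noticed by at most $n^{0.11}$ agents;
- every agent notices at most $n^{0.11}$ objects of the first cell.

Indeed, both expectations are at most $n^{0.1}$ times a power of $\ln n$. So $H$ has maximum degree at most $2n^{0.11}$ and at most $2bn^{0.11}$ edges. It is independent of the noises on the last cell.

In the graph of likes for the last cell, delete the edge between $a_i$ and $o$ whenever an $H$-neighbour of $a_i$ notices $o$. Note that
$$b\,n^{0.11}\delta'^2=O(n^{0.21-\tau}\ln^2n)=o(1).$$
The number of deletions at an agent is thus binomial with mean $o(1)$, and Lemma 5(i) bounds it by $\ln n$. At an object $o$, apply Lemma 5(ii) to $H$ and the agents who notice $o$. This bounds the deletions by $4\ln^2n$.

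By Lemma 4, a perfect matching survives. It serves the block. ∎

Pairs need another argument. Here we let the noises decide which agents are served.

**Lemma 7.** *Let $\delta=n^{-1/2}$, $\delta'=\delta(\ln n)^{1/3}$ and $b=\lceil n^{0.01}\rceil$. Take a block with two cells of size between $b$ and $2b$, and a set $F$ of $\Omega(n)$ agents. W.v.h.p. the block can be served to some of the agents of $F$.*

*Proof.* An agent *claims* a transversal if its two objects are exactly those she notices in the block. A transversal is *good* if it has exactly one claimant, and this claimant belongs to $F$ and likes both objects. The good transversals are the edges of a bipartite graph between the cells.

For a moment, replace the numbers of agents inside and outside $F$ by independent Poisson variables with those means. Each agent claims at most one transversal, so the transversals are now good independently. Each is good with probability $\mu_1e^{-\mu}$, where $\mu$ is the expected number of claimants, and $\mu_1$ is the expected number of claimants in $F$ who like both objects. We have
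$$\mu\leq n(\beta\delta')^2=\beta^2(\ln n)^{2/3},\qquad \mu_1\geq|F|(\alpha\delta)^2(1-\beta\delta')^{4b}=\Omega(1).$$
Lemma 4 therefore applies, with $d=n^{0.01-o(1)}$. Both Poisson variables equal their means with probability $\Omega(1/n)$. Hence the conclusion of Lemma 4 also holds w.v.h.p. in the original model.

It remains to deal with agents who notice three or more objects of the block. Their expected number is at most $n(4b\beta\delta')^3=o(1)$. By Lemma 5(i), w.v.h.p. there are at most $\ln n$ of them, and no agent notices more than $\ln n$ objects of the block. Delete the at most $\ln^3n$ transversals that one of them notices entirely.

A perfect matching of good transversals survives. Their claimants are distinct, and we give each transversal to its claimant. ∎

We shall serve blocks one after another. Each step looks only at the noises on its own block, and these are independent of the set of agents not yet served.

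### 4.3 Upper bound

Let $s=m-(r-1)n$ and $t=n-s$. Both are linear in $n$. We build $s$ large shares of $r$ objects and $t$ small shares of $r-1$ objects.

**Proposition 2.** *If $w<w_c$, then $K^*\leq(P_{r-1,r}(w\Delta)+o(1))\,n$ w.h.p.*

*Proof.* Reserve $o_1,\dots,o_{rs}$ for the large shares, and the better objects for the small shares. Each of these two classes consists of $kM$ consecutive objects, where $(k,M)$ is $(r,s)$ or $(r-1,t)$. Cut the class into $k$ consecutive layers of $M$ objects.

*Balancing qualities.* We choose permutations $\sigma_1,\dots,\sigma_k$ of $\{1,\dots,M\}$ whose sum varies by at most $1$. Two layers can be handled together by $x$ and $M+1-x$. If $k$ is odd, we first handle three layers as follows, where $h=\lceil M/2\rceil$:
$$(\sigma_1,\sigma_2,\sigma_3)(x)=\begin{cases}(x,\;x+M-h,\;M+2-2x)&\text{if }x\leq h,\\ (x,\;x-h,\;M+1-2(x-h))&\text{if }x>h.\end{cases}$$
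These are permutations. Their sum equals $2M-h+2$ or $M+h+1$, and the two values differ by at most $1$.

*Forming blocks.* If $k\geq3$, take $b,\delta,\delta'$ from Lemma 6 with $\tau=0.45$. If $k=2$, take them from Lemma 7. Cut $\{1,\dots,h\}$ and $\{h+1,\dots,M\}$ into intervals of length between $b$ and $2b$. Each interval $I$ defines a block, whose $l$-th cell consists of the positions $\sigma_l(I)$ in layer $l$.

On $I$, each $\sigma_l$ is affine with slope at most $2$ in absolute value. So all transversals of all blocks of a class have the same quality up to $O(b/n+\eta)$. For both choices of parameters, $b/n+\eta+\delta=o(\delta')$.

Serve the blocks of the small class first. At least $s$ agents remain available during this phase, as Lemma 7 requires when $r=3$. Then serve the blocks of the large class to the remaining agents, using Lemma 6. By Observation 1, there is no envy within either class.

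*Comparing the classes.* Let $\theta=\lim rs/m=r(1-(r-1)/\rho)$. Every large share has quality $r\theta/2+o(1)$. Every small share has quality $(r-1)(1+\theta)/2+o(1)$. The difference tends to $(r-1-\theta)/2=\Delta$.

The ceiling of a large share thus exceeds that of a small share by $1-w\Delta+o(1)$, where $1-w\Delta>0$. Owners value their shares within $o(1)$ of the ceiling, so nobody with a large share envies a small one.

All remaining envy goes from small shares to large shares. By Lemma 1, it is approved by $(P_{r-1,r}(w\Delta)+o(1))\,n$ agents. ∎

This proves the first part of Theorem 1. Given $w$ and the qualities, the construction only requires bipartite matchings, and runs in polynomial time.

**Corollary 1.** *In the common quality model, let $\rho>2$ be a non-integer and let $w<w_c$. W.h.p. no allocation is envy-free, and the limit of $K^*/n$ is strictly decreasing in $w$. If the noise is symmetric about $1/2$, then w.h.p. no SM-app-EF allocation exists for $w<w_c/2$, and one exists for $w_c/2<w<w_c$.*

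*Proof.* The variable $S'_r-S_{r-1}$ has a positive density on $(1-r,r)$. So $P_{r-1,r}$ is positive and strictly decreasing on $[0,1]$. For symmetric noise, this variable is symmetric about $1/2$, whence $P_{r-1,r}(1/2)=1/2$. ∎

The two regimes have a simple explanation. An extra object can add up to $1$ in noise, and envy persists until quality makes up for that much. The median agent is satisfied as soon as quality makes up for $1/2$.

### 4.4 Above the critical weight

We use a theorem of Wang and Wang [10]. Suppose that a distribution has a monotone density on $[0,1]$ and its mean lies in $[1/k,1-1/k]$. Then there exist $k$ random variables, each with this distribution, whose sum is constant. By rescaling, this also applies to a uniform distribution on any interval, for $k\geq2$.

**Proposition 3.** *If $\rho>4$ and $w>w_c$, then $K^*=1$ w.h.p.*

*Proof.* Let $\theta=rs/m$. We split the uniform measure on $[0,1]$ into a part of mass $\theta$ for the large class and a part of mass $1-\theta$ for the small class.

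- If $\theta\leq1/2$, spread the large part uniformly over $[0,x]$, where $x\in[\theta,1]$.
- If $\theta>1/2$, spread the small part uniformly over $[1-x,1]$, where $x\in[1-\theta,1]$.

In each case the other part has a monotone density, and its normalized mean lies in $[1/4,3/4]$. As $r-1\geq4$, the theorem of [10] gives a random $(r-1)$-tuple of constant sum $V_1$ for the small class, and a random $r$-tuple of constant sum $V_2$ for the large class. When $x$ increases, $V_1-V_2$ moves continuously from $\Delta+o(1)$ to $-1/2$. Choose $x$ such that $w(V_1-V_2)=1$.

Cut $[0,1]$ into $J=\lceil n^{0.3}\rceil$ equal intervals. The *pattern* of a tuple lists the intervals of its coordinates, which we call its *slots*. Weight the patterns by their probabilities, multiplied by $t$ for the small class and by $s$ for the large class. The weights satisfy $J+2$ linear equations: the class totals are $t$ and $s$, and each interval carries slots of total weight $m/J$. Passing to a basic nonnegative solution, we keep at most $J+2$ of the patterns of positive weight.

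Let $b=\lceil n^{0.4}\rceil$. Round the weights down and discard those below $b$. Restore the totals $t$ and $s$ by increasing the heaviest pattern of each class. This changes $O(Jb)=O(n^{0.7})$ slots and leaves exactly $m$ slots. Fill them, from the lowest interval to the highest, with $o_1,\dots,o_m$. The quality of each object is then within $O(n^{-0.3})$ of its interval.

Group the copies of each pattern into blocks with cells of size between $b$ and $2b$. Since $wV_1+r-1=wV_2+r$, all transversals have the same ceiling up to $O(n^{-0.3})$. Serve the blocks by Lemma 6 with $\tau=0.3$. By Observation 1, the allocation is envy-free. ∎

## 5 FEWER THAN TWO OBJECTS PER AGENT

Many shares are now singletons, whose qualities cannot be balanced. This reverses the effect of correlation. Put $\lambda=2/\rho-1$.

**Theorem 2.** *In the common quality model, if $1<\rho<2$ and $w\geq0$, then in probability*
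$$K^*/n\to\max\{P_{1,2}(0),\;P_{1,1}(-w\lambda)\}.$$
*If $m=n$ and $w>0$, then $K^*/n\to P_{1,1}(-w)$. In both cases, unanimous envy is w.h.p. unavoidable if $w\lambda>1$, and w.h.p. avoidable if $w\lambda<1$.*

*Proof. Upper bound.* Make singletons of the last $2n-m$ objects. Pair the other objects, first with last, second with second to last, and so on. Assign the shares arbitrarily. Singletons have quality in $[1-\lambda-o(1),1]$, and pairs have quality $1-\lambda+o(1)$.

By Lemma 1, up to $o(1)$, an envy towards a pair is approved by a fraction at most $P_{1,2}(0)$ of the agents. An envy towards a singleton is approved by a fraction at most $P_{1,1}(-w\lambda)$. There are no pairs when $m=n$.

*Lower bound.* Utilities are almost surely positive, so an empty share creates unanimous envy. An allocation without empty shares has at least $2n-m=(\lambda+o(1))m$ singletons. Fix a small $\gamma>0$. Let $X$ and $Y$ be the owners of the $\lceil\gamma n\rceil$ singletons of lowest and of highest index.

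Qualities in $Y$ exceed those in $X$ by at least $\lambda-3\gamma$. If $w>0$, Lemmas 3 and 1 give an envy approved by a fraction at least $P_{1,1}(-w(\lambda-3\gamma))-o(1)$. If $w=0$, this term is not needed, because $P_{1,1}(0)\leq P_{1,2}(0)$.

Now let $\rho>1$. By Lemma 2, we may assume that shares have at most $L$ objects. Let $\theta$ be the fraction of objects outside singletons. The shares in $X$ have quality at most $\theta+2\gamma$. There are at least $(m-n)/L$ shares of two or more objects, and their mean quality is at least $\theta-o(1)$. By Markov's inequality, linearly many of them have quality at least $\theta-2\gamma$.

Their ceilings exceed those in $X$ by at least $1-4w\gamma>0$. Lemmas 3 and 1 give an envy approved by a fraction at least $P_{1,2}(4w\gamma)-o(1)$. Letting $\gamma\to0$ proves both limits.

*Unanimous envy.* If $w\lambda<1$, the limit is below $1$. If $w\lambda>1$, the best and the worst singleton differ in quality by more than $1/w$, so every agent prefers the former. ∎

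**Corollary 2.** *Let $w=0$ and let $\rho>1$ be a non-integer, with $r=\lceil\rho\rceil$. Then $K^*/n\to P_{r-1,r}(0)>1/2$ in probability, so w.h.p. no SM-app-EF allocation exists. Moreover, w.h.p. every allocation whose shares have $r-1$ or $r$ objects has level $K^*+o(n)$.*

*Proof.* The limit comes from Theorems 1 and 2. The last claim follows from Lemma 1 and the monotonicity of $P$. ∎

For uniform noise, $P_{r-1,r}(0)=\Pr[S_{2r-1}>r-1]$. This gives $5/6$, $31/40$ and $233/315$ for $r=2,3,4$.

## 6 HOUSE ALLOCATION

There remains the case $m=n$ and $w=0$. An empty share creates unanimous envy, so we may assume that each agent receives one object. Only the rankings matter, and they are independent and uniform. Here the first-order term does not decide whether the majority threshold can be met.

**Theorem 3.** *In house allocation with independent uniform rankings, w.h.p.*
$$K^*=\frac n2+\sqrt{\frac n6}\Big(\sqrt{\ln n}+(1+o(1))\sqrt{\ln\ln n}\Big).$$
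*In particular, w.h.p. no SM-app-EF allocation exists.*

The first correction comes from the least popular objects. The second arises because, for some of them, every possible owner prefers an object that beats it by an unusually wide margin. At $n=100$, these corrections to $K^*/n$ are about $0.09$ and $0.05$ if the $o(1)$ is ignored. Ratios near $0.6$, as observed in [7], are thus compatible with the limit $1/2$.

We use Cramér's estimate in the form due to Feller [3]. Let $W$ be a sum of $n$ independent variables with values in $[0,1]$, with variance $\sigma^2=\Omega(n)$. Uniformly for $0\leq y=O(\sqrt{\ln n})$,
$$\Pr[W-\mathbb EW>y\sigma]=(1+o(1))(1-\Phi(y)),\tag{1}$$
where $\Phi$ is the standard normal distribution function. The same holds for the lower tail.

*Proof of Theorem 3.* Put $\ell=\sqrt{2\ln n}$, $\ell'=\sqrt{2\ln\ln n}$, $d=\ln^3n$ and $p=d/n$. Fix $\varepsilon\in(0,1)$.

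*Separating favourites from votes.* Draw independent uniform variables $x_{ij}$ and $x'_{ij}$ on $[0,1]$. Say that $a_i$ *marks* $o_j$ if $x'_{ij}>1-p$. Set $u(i,j)=x'_{ij}$ in that case, and $u(i,j)=(1-p)x_{ij}$ otherwise. These utilities are independent and uniform. Each agent prefers her marked objects to all others.

Define
$$Z_{jk}=\frac{|\{i:x_{ij}<x_{ik}\}|-n/2}{\sqrt{n/12}},\qquad y_j=\frac{n/2-\sum_ix_{ij}}{\sqrt{n/12}}.$$
These variables are independent of $x'$. W.h.p. every object has at most $2d$ marks, and then for all $j\neq k$,
$$\big|\#_\prec(\{o_j\},\{o_k\})-n/2-Z_{jk}\sqrt{n/12}\big|\leq4d.\tag{2}$$

Given $z$, say that $o_k$ *threatens* $o_j$ if $Z_{jk}>z$. Call an allocation *safe* if no agent prefers to her own object an object that threatens it. By (2), it suffices to show that w.h.p. a safe allocation exists for $z=\ell+(1+\varepsilon)\ell'$, and none exists for $z=\ell+(1-\varepsilon)\ell'$.

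Condition on the column $(x_{ij})_i$. The variables $Z_{jk}$, for $k\neq j$, are then independent. They have mean $y_j$ and variance $\frac{12}{n}\sum_ix_{ij}(1-x_{ij})$. The same holds for the variables $Z_{kj}$, with mean $-y_j$. W.v.h.p. this variance is $2+o(1)$ for every column. For such a column and fixed $c>0$, estimate (1) gives
$$\Pr\big[Z_{jk}>y_j+(c+o(1))\ell'\;\big|\;(x_{ij})_i\big]=(\ln n)^{-c^2/2+o(1)},\tag{3}$$
and likewise for $Z_{kj}$. The numbers of objects threatening $o_j$ and threatened by $o_j$ are conditionally binomial. We bound them below by (3), Chernoff's inequality and a union bound over $j$.

*Upper bound.* Let $z=\ell+(1+\varepsilon)\ell'$. Call $o_j$ *extreme* if $|y_j|>\ell-4\ell'$. By (1), w.h.p. $|y_j|\leq\ell$ for all $j$. The expected number of extreme objects is $O(e^{4\ell\ell'})$. Hence w.h.p.:

- there are at most $e^{5\ell\ell'}=n^{o(1)}$ extreme objects;
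- every object threatens, and is threatened by, at most $n(\ln n)^{-1/2-\varepsilon}$ objects;
- for a non-extreme object, both numbers are at most $n(\ln n)^{-12}$.

Fix $x$ with these properties. If $b_j$ objects threaten $o_j$, then a given agent marks $o_j$ and prefers it to all of them with probability
$$\int_0^p(1-q)^{b_j}\,dq\;\geq\;(1-o(1))\frac{(\ln n)^{1/2+\varepsilon}}{n}.$$
Since $5\ell\ell'=o((\ln n)^{1/2+\varepsilon})$, w.h.p. each extreme object has such an agent. Also, w.h.p. no agent marks two extreme objects, because $n\cdot n^{o(1)}p^2\to0$. So we can give the extreme objects safely to distinct agents.

Remove these agents and objects from the graph of marks. Also delete the edge between $a_i$ and $o_j$ whenever $a_i$ marks an object that threatens $o_j$. We bound the number of edges lost at each remaining vertex.

A remaining object $o_j$ loses only agents who mark both $o_j$ and an object that is extreme or threatens $o_j$. Their number is binomial, with mean at most $np^2\big(n(\ln n)^{-12}+n^{o(1)}\big)\leq1$. By Lemma 5(i), it is at most $\ln n$.

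A remaining agent loses edges in three ways.

- She loses at most one edge to an extreme object.
- She loses the marked objects threatened by that extreme object. For any agent and any object, the number of objects marked by the former and threatened by the latter is binomial with mean $o(d)$. W.v.h.p. it is at most $0.01d$.
- She loses the marked objects threatened by a non-extreme object that she marks. Lemma 5(ii), applied to the graph of threats among non-extreme objects, bounds their number by $4\ln^2n$.

All degrees thus remain at least $0.9d$. Lemma 4 gives a perfect matching, which completes a safe allocation.

*Lower bound.* Let $z=\ell+(1-\varepsilon)\ell'$, and let $J$ be the set of indices with $y_j\geq\ell-1$. By (1), $|J|$ is binomial with mean $e^{(1-o(1))\ell}$. So w.h.p. $|J|\geq e^{\ell/2}$. By (3), w.h.p. each $o_j$ with $j\in J$ is threatened by
$$b_j\geq n(\ln n)^{-1/2+\varepsilon/2}$$
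objects. Fix $x$ with these properties.

For $j\in J$, let $E_{ij}$ be the event that $x'_{ij}>x'_{ik}$ for every $o_k$ threatening $o_j$. It has probability $q_j=1/(b_j+1)$. Let $T_j$ be the event that $E_{ij}$ fails for all $i$. Then
$$\Pr[T_j]=(1-q_j)^n\geq e^{-n/b_j}\geq\exp\big(-(\ln n)^{1/2-\varepsilon/2}\big),$$
so $\sum_{j\in J}\Pr[T_j]\to\infty$.

A given agent marks no object threatening $o_j$ with probability $(1-p)^{b_j}\leq e^{-\ln^2n}$. Outside this event, $E_{ij}$ implies that she marks $o_j$. Hence $\Pr[E_{ij}\cap E_{ik}]\leq2p^2$ for distinct $j,k\in J$. Since $np^2\to0$,
$$\Pr[T_j\cap T_k]\leq(1-q_j-q_k+2p^2)^n\leq(1+o(1))\Pr[T_j]\Pr[T_k].$$
By Chebyshev's inequality, w.h.p. some $T_j$ occurs.

W.h.p., moreover, every agent marks an object threatening $o_j$, for all $j\in J$. Take $j$ such that $T_j$ occurs, and any agent $a_i$. Among the objects threatening $o_j$, consider the object $o_k$ with the largest $x'_{ik}$. It is marked by $a_i$ and $x'_{ik}>x'_{ij}$, so she prefers it to $o_j$. No agent can receive $o_j$ safely. ∎

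## 7 CONCLUSION

In the large instances studied here, the usefulness of approval envy depends on correlation. With independent utilities, a majority supports some envy in every allocation. With a common quality and more than two objects per agent, agents who receive fewer objects can receive better ones. For symmetric noise, this convinces a majority at half the weight needed to equalize the ceilings of the shares.

Several cases are not covered. We have not treated integer $\rho\geq2$, the case $\rho=1$ with $m>n$, the critical weight itself, or weights above it when $2<\rho<4$. Our formulas rely on evenly distributed qualities and bounded noise. They do not apply directly to the von Mises–Fisher distributions used in the experiments of [7]. Finally, our results are asymptotic, and they do not contradict the frequent existence of SM-app-EF allocations observed there with at most ten agents.
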